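# SEMISMOOTHNESS OF EUCLIDEAN PROJECTION AND THE ORDER OF NEWTON'S METHOD: A CONVERSE AND AN UNDECIDABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong semismoothness of the Euclidean projection is the usual sufficient condition for quadratic convergence of the semismooth Newton method. We prove a converse. Let $C$ be a closed convex semialgebraic set. Apply the method to the normal equations of strongly monotone, possibly nonsymmetric, affine variational inequalities over products of two copies of $C$ with second order cones and half-lines. For $0<\gamma\le1$, the method has order at least $1+\gamma$ on all these problems if and only if the projection onto $C$ is $\gamma$-order semismooth. If $C$ is defined over $\mathbb Q$ and its projection is not strongly semismooth, then it is undecidable whether the method converges quadratically on a given problem. The same undecidability holds for every power cone with exponents different from $1/2$.

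*Key words and phrases.* power cone; Euclidean projection; semismooth Newton method; order of convergence; undecidability.

## 1. Introduction

The semismooth Newton method of Kummer [13] and Qi and Sun [16] solves a conic complementarity problem by linearizing the projection onto the cone. At a regular solution it has order $1+\gamma$ if the projection is $\gamma$-order semismooth. In particular, it converges quadratically if the projection is strongly semismooth, as is the case for symmetric cones [5, 17]. Projections onto definable convex sets are semismooth [3], which suffices for superlinear convergence [6, 16]. However, Hien [11] showed that the projection onto the power cone

$$K^{(p,q)}=\{(x,y,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^{n-2}:\ \|z\|\le x^py^q\},\qquad p,q>0,\quad p+q=1,\quad n\ge3,$$

is not strongly semismooth when $p\ne\frac12$. More recently, Chen, Ma and Sun [4] found, for every $\gamma>0$, a slice of a semidefinite cone whose projection is not $\gamma$-order semismooth.

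These examples invalidate the standard proof of quadratic convergence. Whether the method itself slows down is a separate question, and [11] says only that it may. Conditions of semismoothness type are known to be necessary for a one-step estimate that holds at every point near the solution, see [12, Chapter 10]. But the order of convergence is a property of the tail of a sequence. The semismoothness estimate might fail only in a thin cusp, and a sequence that starts in the cusp has no evident reason to return there. We know of no general result that derives a slow Newton sequence from the failure of the estimate.

We prove such a result for every closed convex semialgebraic set $C$. We consider strongly monotone affine variational inequalities over products of two copies of $C$ with second order cones and half-lines. These auxiliary cones have strongly semismooth projections, so any loss of order is caused by $C$. There are two conclusions.

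- For $0<\gamma\le1$, the method has order at least $1+\gamma$ on the whole class exactly when the projection onto $C$ is $\gamma$-order semismooth. Otherwise the order is smaller on some problem, for all nearby starting points in an open cone with vertex at the solution.
- Without strong semismoothness, no algorithm can recognize the problems on which convergence is quadratic. This holds for semialgebraic sets defined over $\mathbb Q$, with real algebraic data, and for all power cones with $p\ne\frac12$, with rational data.

The matrices that we construct are nonsymmetric. They are so close to the identity that the method converges from every starting point. We work in exact arithmetic and use the derivative $0$ for $[t]_+$ at $t=0$. All other generalized Jacobians may be chosen freely.

The proof makes the auxiliary cones execute a program, which measures the error and repeatedly sends the iterates into the cusp. Simulating counter machines is the standard way to prove undecidability for piecewise affine systems, see [1]. Two copies of a circuit that alternate under a clock were used by Fearnley and Savani [10] in their study of the simplex method. We use both ideas.

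Section 2 describes the method and the curves along which semismoothness fails. Section 3 contains the construction and the main theorems. The constants of the construction are chosen in the Appendix.

**1.1. Notations.** For $t\in\mathbb R$, let $[t]_+=\max\{t,0\}$. Let $s(t)=1$ if $t>0$ and $s(t)=0$ otherwise. We put

$$\kappa(t)=\frac1{\sqrt{1+t^2}},\qquad \nu(t)=\frac t{\sqrt{1+t^2}},$$

and apply $\nu$ and $\nu^{-1}$ to vectors componentwise. The projection onto $C$ is $\Pi_C$, and $\partial\Pi_C$ is its Clarke generalized Jacobian [7, §2.6]. The second order cone is $\mathcal L=\{(t,w)\in\mathbb R\times\mathbb R^2:\|w\|\le t\}$. A positive definite matrix need not be symmetric.

## 2. Preliminaries

**2.1. Order of semismoothness.** Let $C\subset\mathbb R^n$ be nonempty, closed and convex.

**Definition 2.1.** For $V\in\partial\Pi_C(z^o+h)$, the *defect* at the base point $z^o$ is

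$$d(h,V)=\Pi_C(z^o+h)-\Pi_C(z^o)-Vh .$$

For $0<\gamma\le1$, the projection is *$\gamma$-order semismooth at $z^o$* if $d(h,V)=O(\|h\|^{1+\gamma})$ as $h\to0$, uniformly in $V$. It is *$\gamma$-order semismooth* if this holds at every point. For $\gamma=1$ we say *strongly semismooth*.

The usual definition also asks for directional differentiability, which is automatic for semialgebraic sets and power cones [3].

Every $V\in\partial\Pi_C$ is symmetric with $0\preceq V\preceq I$, see [14]. Hence $\|d(h,V)\|\le2\|h\|$. If $C$ is a cone and $z^o=0$, the defect vanishes by Euler's identity. The projections onto $\mathbb R_+$ and $\mathcal L$ are strongly semismooth [5], and

$$\Pi_{\mathcal L}(t,w)=\frac{t+\|w\|}2\Big(1,\frac w{\|w\|}\Big)\qquad\text{if }|t|<\|w\|. \tag{1}$$

**2.2. The Newton method.**

**Definition 2.2.** A *problem over $C$* consists of a finite product

$$X=C\times C\times\mathcal L\times\dots\times\mathcal L\times\mathbb R_+\times\dots\times\mathbb R_+, \tag{2}$$

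a positive definite matrix $M$ and a vector $b$. It asks for $x\in X$ such that $\langle Mx+b,x'-x\rangle\ge0$ for all $x'\in X$.

When $C$ is a cone, this is a linear complementarity problem. Put $N=I-M$. The normal map

$$F(z)=z-N\Pi_X(z)+b$$

has a unique zero $\bar z$, and $\Pi_X(\bar z)$ solves the problem, see [9]. A *Newton sequence* is any sequence satisfying

$$z_{k+1}=z_k-(I-NV_k)^{-1}F(z_k).$$

Here $V_k$ is block diagonal. Its block for a factor $C$ or $\mathcal L$ is any generalized Jacobian of the projection at the corresponding component of $z_k$. Its block for a half-line with component $t$ is $s(t)$.

Write $e_k=z_k-\bar z$. A sequence converging to $\bar z$ has *Q-order at least $\theta$* if $\|e_{k+1}\|=O(\|e_k\|^\theta)$. This implies that its *R-order*, defined as $\liminf_k(\ln(1/\|e_k\|))^{1/k}$, is at least $\theta$. A sequence *terminates* if $e_k=0$ for some $k$, and then it has every order.

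**Proposition 2.1.** *The matrices $I-NV_k$ have uniformly bounded inverses. With $d_k=\Pi_X(z_k)-\Pi_X(\bar z)-V_ke_k$, we have*

$$e_{k+1}=N(V_ke_{k+1}+d_k). \tag{3}$$

(i) *If $\Pi_C$ is $\gamma$-order semismooth, then Newton sequences starting near $\bar z$ converge to it, and every Newton sequence converging to $\bar z$ has Q-order at least $1+\gamma$.*

(ii) *If $\|N\|\le\frac15$, then $\|e_{k+1}\|\le\frac12\|e_k\|$ for every Newton sequence.*

*Proof.* Suppose $0\preceq V\preceq I$ and $(I-V)x+MVx=0$. Taking the inner product with $Vx$ gives $Vx=0$, and then $x=0$. The inverses are bounded by compactness. Identity (3) follows from $F(\bar z)=0$. It gives $e_{k+1}=(I-NV_k)^{-1}Nd_k$, which implies (i) and (ii). □

Part (i) is the theorem of [16] in our setting.

**2.3. Curves along which semismoothness fails.** Given a base point $z^o$ and a unit vector $u$, we write $\delta(h)=\langle u,d(h,V)\rangle$. Every statement about $\delta(h)$ is meant for all choices of $V$. Note that $\delta(0)=0$.

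**Proposition 2.2.** *Let $C$ be semialgebraic, and suppose that $\Pi_C$ is not $\gamma$-order semismooth at $z^o$. Then there are a signed coordinate vector $u$, positive integers $a,a'$ with $a'<(1+\gamma)a$, and a curve $\psi(t)$, $t\ge0$, with the following properties.*

(i) *The functions $\psi(t)$ and $\delta(\psi(t))$ extend analytically across $0$, where they vanish to orders $a$ and $a'$ respectively. Moreover, $\delta(\psi(t))>0$ for small $t>0$.*

(ii) *For every positive integer $E$ there is $E'$ such that, for small $t>0$,*

$$\|h-\psi(t)\|\le t^{E'}\quad\Longrightarrow\quad|\delta(h)-\delta(\psi(t))|\le t^E .$$

*If $C$ and $z^o$ are defined over the real algebraic numbers, the Taylor coefficients in* (i) *can be taken real algebraic.*

*Proof.* We use standard facts of semialgebraic geometry [2]. Let $\Omega$ be the set of $h$ such that $\Pi_C$ is continuously differentiable near $z^o+h$. It is open, semialgebraic and of full measure. On $\Omega$ the defect is a continuous semialgebraic function $d(h)$. Put

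$$\omega(t)=\sup\{\|d(h)\|:\ h\in\Omega,\ \|h\|=t\},$$

with $\sup\emptyset=0$. By [7, Proposition 2.6.4], the set $\partial\Pi_C(z^o+h)h$ can be computed from limits of Jacobians on $z^o+\Omega$ alone. Hence $\omega(t)$ is not $O(t^{1+\gamma})$. Since $\omega$ is semialgebraic, $\omega(t)\sim ct^{\lambda_0}$ with $c>0$ and $\lambda_0<1+\gamma$.

Apply curve selection at $0$ to the set $\{h\in\Omega\setminus\{0\}:\|d(h)\|\ge\omega(\|h\|)/2\}$. After replacing the parameter by a power, Puiseux's theorem makes both $\psi$ and $d\circ\psi$ analytic. Their orders satisfy $a'/a=\lambda_0$. A signed coordinate of $d\circ\psi$ of lowest order gives (i). These steps can all be carried out over the real algebraic numbers.

For (ii), consider the supremum of the radii $\varrho\le1$ such that the ball of radius $\varrho$ about $\psi(t)$ lies in $\Omega$ and $|\delta(h)-\delta(\psi(t))|\le t^E$ on it. This is a positive semialgebraic function of $t>0$. It therefore exceeds some power of $t$ near $0$. □

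A power cone with irrational exponents is not semialgebraic, but there the failure occurs along a ray.

**Proposition 2.3.** *Let $C=K^{(p,q)}$, $z^o=(1,0,0,\dots,0)$ and $u=(0,-1,0,\dots,0)$. Then, as $t\downarrow0$,*

$$\delta(0,0,t,0,\dots,0)=\big(p/q+o(1)\big)\,t^{1/q}.$$

*Proof.* By [11, Proposition 2.3(i) and Theorem 3.1(i)], the projection is continuously differentiable near $(1,0,t,0,\dots,0)$. Its value $(x,y,r,0,\dots,0)$ there satisfies

$$x=\tfrac12\Big(1+\sqrt{1+4pr(t-r)}\Big),\qquad y^2=qr(t-r),\qquad r=x^py^q .$$

Thus $x=1+O(y^2)$ is an analytic function of $y$, and $t=y^qx^p+y^{2-q}x^{-p}/q$. It follows that $t\sim y^q$ and $y\,dt/dy\sim qy^q$. The second coordinate of the defect is

$$y-t\,\frac{dy}{dt}=\Big(1-\frac1q+o(1)\Big)y .\qquad\square$$

## 3. Order of convergence of the Newton method

Both results announced in the Introduction follow from the next theorem.

**Theorem 3.1.** *Let $1<\theta<2$, and suppose that one of the following holds:*

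(A) *$C$ is semialgebraic and $\Pi_C$ is not $(\theta-1)$-order semismooth;*

(B) *$C=K^{(p,q)}$ and $\theta>1/\max\{p,q\}$.*

*Let $0<\varepsilon\le\frac15$, and let $H$ be a recursively enumerable set of positive integers. Then there are problems $(X,M(\alpha),b(\alpha))$ over $C$, for $\alpha\in[0,1]$, and a nonempty open cone $U$ with the following properties. The set $X$ and the zero $\bar z$ do not depend on $\alpha$, the data are polynomials in $\alpha$, and $\|M(\alpha)-I\|\le\varepsilon$. For $\alpha=1/l$, where $l$ is a positive integer:*

(i) *If $l\in H$, every Newton sequence converges Q-quadratically.*

(ii) *If $l\notin H$, every nonterminating Newton sequence has R-order at most $\theta$.*

(iii) *No Newton sequence with $e_0\in U$ and $\|e_0\|$ sufficiently small terminates.*

*The coefficients of the data can be taken rational in case* (B), *and real algebraic in case* (A) *if $C$ is defined over $\mathbb Q$.*

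We first fix $z^o$, $u$ and a number $\lambda$. In case (A), we apply Proposition 2.2 with $\gamma=\theta-1$ and choose $\max\{1,a'/a\}<\lambda<\theta$. If $C$ is defined over $\mathbb Q$, we may take $z^o$ algebraic. Indeed, Proposition 2.2 shows that (A) persists for a slightly smaller rational $\theta$, and the points of failure then form a nonempty semialgebraic set defined over $\mathbb Q$. In case (B), we assume $q>p$ by symmetry, use Proposition 2.3, and choose $1/q<\lambda<\theta$.

The proof needs three lemmas. For $0<\eta\le1$, put

$$G(r,\delta)=\frac{\nu(\eta r)^3+4\delta}{4+\eta\,(2+\kappa(\eta r)^3)},\qquad G_0(r)=G(r,0).$$

Our problems will have a scalar $r_k$ that measures the error, and an error $h_k$ in one copy of $C$. They will obey

$$r_k=G(r_{k-1},\delta(h_k)),\qquad h_{k+1}=\eta\,r_k\,\nu(m),$$

where the vector $m$ is supplied at each step by a program. The first lemma chooses these vectors. The other two show that Newton's method can execute the program.

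**3.1. Steering the error along the curve.** Let $G_0^4$ be the fourfold composition of $G_0$. It is analytic and vanishes to order $81$ at $0$.

**Lemma 3.1.** *For every $\eta\in(0,1]$ there are an integer $J\ge1$, numbers $1<\beta<\theta^{J+8}$ and $r^*\in(0,1)$, and polynomial maps $m_1,\dots,m_J:\mathbb R\to\mathbb R^n$ vanishing at $0$, with the following property. Let $0<\rho<r^*$, $\tau=\nu(\rho)$, and*

$$\rho_0=G_0^4(\rho),\qquad h_i=\eta\rho_{i-1}\nu(m_i(\tau)),\qquad \rho_i=G(\rho_{i-1},\delta(h_i)),\qquad i=1,\dots,J. \tag{4}$$

*Then $\delta(h_i)>0$ for all $i$, and $G_0^4(\rho_J)\ge\rho^\beta$.*

*Proof.* *Case* (A). Let $n_0=81$ and $n_i=\lfloor\lambda n_{i-1}\rfloor+1$. Then $n_J=O(\lambda^J)$, so we can fix $J$ with

$$\beta:=81a'n_J+1<\theta^{J+8}.$$

We first define an ideal trajectory. Regard $\rho_0^*=\rho_0$ as an analytic function of $\tau$, and put

$$\rho_i^*=G\big(\rho_{i-1}^*,\delta(\psi(\tau^{n_i}))\big),\qquad m_i^*=\nu^{-1}\Big(\frac{\psi(\tau^{n_i})}{\eta\rho_{i-1}^*}\Big).$$

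Each $\rho_i^*$ is analytic, is positive for small $\tau>0$, and vanishes to order at most $a'n_i$. Since $an_i>a'n_{i-1}$, each $m_i^*$ is analytic and vanishes at $0$. Let $m_i$ be its Taylor polynomial of degree $L$.

We claim that for every $E$ and all sufficiently large $L$,

$$\delta(h_i)-\delta(\psi(\tau^{n_i}))=O(\tau^E),\qquad \rho_i-\rho_i^*=O(\tau^E).$$

We argue by induction on $i$, starting from $\rho_0=\rho_0^*$. By the induction hypothesis, the difference

$$h_i-\psi(\tau^{n_i})=\eta\rho_{i-1}\nu(m_i)-\eta\rho_{i-1}^*\nu(m_i^*)$$

is smaller than any prescribed power of $\tau$ when $L$ is large. Proposition 2.2(ii) gives the first estimate. The second follows because $G$ is locally Lipschitz.

Now take $E>a'n_J$. For small $\tau$ we obtain $\delta(h_i)>0$ and $\rho_J\ge c\tau^{a'n_J}$ with $c>0$. Since $\tau\sim\rho$, this gives $G_0^4(\rho_J)\ge\rho^\beta$.

*Case* (B). Take $m_i(\tau)=(0,0,\tau,0,\dots,0)$. By Proposition 2.3, $\delta(h_i)>0$ and $\rho_i\ge c(\rho_{i-1}\tau)^{1/q}$ for small $\tau$. Hence $\rho_i\ge\tau^{n_i}$ for small $\tau$, where now $n_0=82$ and $n_i=\lambda(n_{i-1}+1)$. Again $n_J=O(\lambda^J)$, and we take $\beta=81n_J+1$ with $J$ large. □

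**3.2. Executing a program.** A *program* consists of finitely many polynomials $\pi$ on $\mathbb R^D$, called *tests*, and a polynomial map $R_\omega:\mathbb R^D\times\mathbb R\to\mathbb R^D$ for each vector of bits $\omega=(\omega_\pi)$. It defines the map

$$R(x,\mu)=R_{\omega(x)}(x,\mu),\qquad \omega_\pi(x)=s(\pi(x)).$$

The coefficients of $R_\omega$ may be polynomials in $\alpha$. An equality $\pi(x)=0$ can be checked with the tests $\pm\pi$. We assume $D\ge n$, write $m=(x_1,\dots,x_n)$, and also write $x_{D+1}$ for $\mu$.

We call the factors of $X$ *blocks*. The *base point* of a block is its component of $\bar z$. At step $k$, its *content*, *input* and *output* are its components of

$$e_k,\qquad e_{k+1},\qquad y_k=V_ke_{k+1}+d_k,$$

respectively. Thus the input at one step is the content at the next. A *signal* is a fixed linear function of the outputs. By (3), choosing $N$ amounts to declaring which signal is the input of each block. The base points can be prescribed freely, by taking $b=N\Pi_X(\bar z)-\bar z$.

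We use three kinds of components.

*Switches.* For signals $B$ and $Y$, take two half-lines with base point $0$ and inputs $B+Y$ and $B$. Let $S(B,Y)$ be the first output minus the second. Always $|S(B,Y)|\le|B|+|Y|$. The switch is *dominated* at a step if $|Y|<|B|$ or $Y=0$ at that step. If it is dominated at step $k-1$, then

$$S(B,Y)_k=s(B_{k-1})\,Y_k. \tag{5}$$

*Multipliers.* A half-line with base point $0$, content $t$ and input $Y$ has output $s(t)Y$. Next consider a cone $\mathcal L$ with base point $0$ whose content is a positive multiple of $(0,1,x)$. By (1), twice its first output coordinate equals $\kappa(x)Y$ for the input $(0,Y,0)$, and $\nu(x)Y$ for the input $(0,0,Y)$. In this way a block multiplies a signal by $s(t)$, $\kappa(x)$ or $\nu(x)$. Doing so overwrites its content, which is why we will need two sets of multipliers.

*Sensors.* A sensor is a cone $\mathcal L$ with base point $(\frac12,1,0)$ and input of the form $(0,0,t^+)$. We simply call $t^+$ its input. If its content is $(0,0,t)$, then (1) shows that its first and third output coordinates are

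$$y^{(1)}=\frac{\kappa(t)-1+\nu(t)t^+}2,\qquad y^{(3)}=\frac{\nu(t)^3+(2+\kappa(t)^3)t^+}4 . \tag{6}$$

We connect these components in three stages.

**Stage 1: the signal $\sigma$.** Take two copies $C_+,C_-$ of $C$, with base point $z^o$ and outputs $y_+,y_-$, and take one sensor. Define

$$\begin{aligned}\tilde\sigma&=-y^{(3)}-\langle u,y_+\rangle+\langle u,y_-\rangle,\\ \sigma&=-y^{(3)}-S(5\tilde\sigma,\langle u,y_+\rangle)+S(-5\tilde\sigma,\langle u,y_-\rangle).\end{aligned} \tag{7}$$

The input of this sensor is $\eta\sigma$. When $\sigma_{k-1}\ne0$, put

$$\iota_k=\operatorname{sign}\sigma_{k-1},\qquad r_k=-\iota_k\sigma_k .$$

Thus $r_k>0$ means that $\sigma$ changes sign at step $k$. In all the remaining switches, $B$ is a multiple of $\sigma$. We call them *$\sigma$-switches*.

**Stage 2: measuring the error.** For $\iota=\pm$, put $P^\iota=-\iota S(2\iota\sigma,\sigma)$. These two switches are always dominated. So for $k\ge1$ at most one of $P_k^\pm$ is nonzero, and if $\sigma_{k-1}\neq0$, then

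$$P_k^{\iota_k}=r_k,\qquad P_k^{-\iota_k}=0.$$

Add two sensors, with inputs $P^-+P^+$ and $P^--P^+$. Let $Z$ be the coordinate $y^{(1)}$ of the first minus that of the second. For $k\ge2$ their contents have equal norms, so the terms $\kappa(t)-1$ in (6) cancel. Hence, for $k\ge2$,

$$|Z_k|\le|\sigma_k|,\qquad\text{and}\qquad Z_k=\nu(r_{k-1})\,r_k\ \text{ if }\ r_{k-1}>0. \tag{8}$$

**Stage 3: the two banks.** For $\iota=\pm$, bank $\iota$ receives *write signals* $A_i,A_i'$ for $i\le D+1$, and $T_\pi$ for each test $\pi$. They are defined in (9) below. The bank consists of the following blocks, all with base point $0$:

- for each $i$, one half-line with write signal $A_i$, called a *validity block*;
- for each $i$, a supply of cones $\mathcal L$ with write signal $(0,A_i,A_i')$, which store $x_i$;
- for each $\pi$, a supply of half-lines with write signal $T_\pi$, which store $\omega_\pi$.

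Each block is used for exactly one multiplication. Its input is its write signal plus the signal to be multiplied. The product passes through a switch $S(\Lambda\iota\sigma,\cdot)$ before it is used anywhere. Here $\Lambda>0$ is a constant depending on the block.

Multiply $P^\iota$ successively by the $D+1$ validity blocks, and call the result $Q^\iota$. Multiply $Q^\iota$ by each of $\nu(x_1),\dots,\nu(x_n)$. The input of $C_{-\iota}$ is $\eta$ times the resulting vector.

Let $L_0$ bound the degrees of all $R_\omega$ and $\pi\circ R_\omega$, and put $\Gamma=\prod_{i\le D+1}\kappa(x_i)^{L_0}$. Suppose $g=(g_\omega)$ is a family of polynomials in $(x,\mu)$ of degree at most $L_0$. Since $x_i\kappa(x_i)=\nu(x_i)$, the expression $\Gamma g_\omega(x,\mu)$ is a polynomial in the quantities $\kappa(x_i)$, $\nu(x_i)$ and $\omega_\pi$. We multiply $Q^\iota$ by this polynomial, using a separate chain of blocks for each monomial. Denote the resulting signal by $[g]$.

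Each write signal of bank $-\iota$ is $S(\iota\sigma,\eta'Y)$, where $Y$ is formed from bank $\iota$ as follows, with $i\le D$:

$$\begin{array}{c|ccccc}\text{write signal}&A_i&A_i'&T_\pi&A_{D+1}&A'_{D+1}\\ \hline Y&[1]+P^\iota-Q^\iota&[R_i]&[\pi\circ R]+\pi(0)(P^\iota-Q^\iota)&P^\iota&Z\end{array} \tag{9}$$

This defines $N$. Proposition A.1 chooses $\eta$, $\eta'$ and the constants $\Lambda$, with $\eta\le1/(2\sqrt n)$ depending on the program only through $D$. It also shows that $\|N\|\le\varepsilon$ after a rescaling of the auxiliary blocks. This rescaling maps Newton sequences to Newton sequences, so we describe all signals in the original coordinates.

A bank is *void* if one of its validity blocks has nonpositive content. It *holds* $(x,\mu)$ if it is not void, each cone storing $x_i$ contains a positive multiple of $(0,1,x_i)$, and each half-line storing $\omega_\pi$ has content $t$ with $s(t)=\omega_\pi(x)$. We call bank $\iota_k$ the *active bank* at step $k$. A step $k\ge1$ is *regular* if:

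- $\sigma_{k-1}\ne0$ and $|Z_k|\le|\sigma_k|$;
- all $\sigma$-switches were dominated at step $k-1$;
- the active bank is void or holds some $(x,\mu)$.

**Lemma 3.2.**

(i) *At a regular step $k$, the input of $C_{\iota_k}$ is $0$. The input $h_{k+1}$ of $C_{-\iota_k}$ is $0$ if the active bank is void, and $\eta r_k\nu(m)$ if it holds $(x,\mu)$.*

(ii) *If step $k$ is regular and $\sigma_k\ne0$, then step $k+1$ is regular. If $r_k<0$, the next active bank is void. If $r_k>0$, it holds $(x',Z_k/r_k)$. Here $x'=0$ if the active bank at step $k$ is void, and $x'=R(x,\mu)$ if it holds $(x,\mu)$.*

(iii) *In a nonterminating Newton sequence, all steps $k\ge5$ are regular.*

(iv) *There is a nonempty open cone $U$ such that, if $e_0\in U$ is small, then step $1$ is regular, its active bank is void, and $C_+$ and $C_-$ have content $0$ at that step.*

*Proof.* (i), (ii) By (5), the switches following the blocks of the inactive bank have value $0$. So do the write signals of the active bank. Hence the inactive bank receives only its write signals, and the active bank receives only the signals to be multiplied.

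If the active bank is void, then $Q^{\iota_k}=0$, and all later products vanish. If it holds $(x,\mu)$, then $Q^{\iota_k}=r_k$ and $[g]=r_k\Gamma g_{\omega(x)}(x,\mu)$. This proves (i).

If $r_k>0$, the other bank becomes active. Since $\Gamma>0$, table (9) gives the stated contents. If $r_k<0$, the same bank stays active. Its first validity block has received the input $r_k$, so it is now void. The other conditions for regularity follow from (8) and Proposition A.1.

(iii) By (8) and Proposition A.1, all $\sigma$-switches are dominated at every step $k\ge2$. If $\sigma_k=0$ at such a step, then $C_\pm$ and the three sensors have input $0$. All other blocks are cones with base point $0$, so $d_{k+1}=0$ and the sequence terminates. Thus $\sigma_k\ne0$ for $k\ge2$.

Consequently, (5) applies to all $\sigma$-switches from step $3$ on. If $r_3<0$, the active bank at step $4$ is void. If $r_3>0$, it has just received only its write signals. It is then void, or it consistently stores some $(x,\mu)$ and some bits $\omega$, possibly with $\omega\ne\omega(x)$. The argument for (ii) still applies at step $4$, with $R_\omega$ in place of $R$. The bits written at that step are the correct ones for the new state. Hence step $5$ is regular, and so are all later steps.

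(iv) Suppose that all half-lines have negative content at step $0$. Then every switch has value $0$. The banks, $C_\pm$ and the two sensors of Stage 2 therefore have input $0$, and $Z_1=0$. It remains to ensure $|\sigma_0|>|Z_0|$. Since $\eta'\le1$, all $\sigma$-switches are then dominated at step $0$.

Let $v=(v_1,v_2,v_3)$ be the initial content of the sensor of Stage 1, and let $v'$ collect the initial contents of the other two sensors. By (1), the quadratic Taylor term of the third coordinate of $\Pi_{\mathcal L}$ at $(\frac12,1,0)$ is

$$\mathfrak q(v)=\tfrac12v_1v_3-\tfrac14v_2v_3 .$$

So (7) gives $(1+\eta V_{33})\sigma_0=\mathfrak q(v)+O(\|v\|^3)$, where $V_{33}\in[0,1]$ is an entry of the sensor's Jacobian. Also $Z_0=O(\|v'\|^2)$. Define $U$ by the negativity of the half-line coordinates and the inequality

$$|\mathfrak q(v)|>\tfrac1{10}\|v\|^2+c\|v'\|^2,$$

with $c$ sufficiently large. This cone has the required properties. □

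We call a regular step $k$ *clean* if:

- $\tilde\sigma_{k-1}$ and $\sigma_{k-1}$ have the same sign;
- the two switches in (7) were dominated at step $k-1$;
- $C_{-\iota_k}$ has content $0$, and the content $h_k$ of $C_{\iota_k}$ satisfies $\delta(h_k)\ge0$.

**Lemma 3.3.**

(i) *At a clean step, $r_k=G(|\sigma_{k-1}|,\delta(h_k))>0$. If also $\delta(h_{k+1})\ge0$, then step $k+1$ is clean.*

(ii) *Suppose that step $k$ is regular, and that $C_\pm$ both have content $0$ and input $0$. Then $\sigma_k\ne0$. If their inputs also vanish at step $k+1$, then step $k+2$ is clean.*

*Proof.* (i) The block $C_{\iota_k}$ has input $0$, so its output is its defect. By (5), (6) and (7), with $t=\eta\sigma_{k-1}$,

$$\sigma_k=-\tfrac14\nu(t)^3-\tfrac14(2+\kappa(t)^3)\eta\sigma_k-\iota_k\delta(h_k).$$

This is the stated formula. It implies $0\le\delta(h_k)\le\frac74r_k$. The block $C_{-\iota_k}$ has zero defect, so its output has norm at most

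$$\|h_{k+1}\|\le\eta\sqrt n\,r_k\le r_k/2 .$$

Hence $|\tilde\sigma_k-\sigma_k|\le r_k/2$. Thus $\tilde\sigma_k$ has the sign of $\sigma_k$, and $5|\tilde\sigma_k|\ge\frac52r_k$. Both switches in (7) are therefore dominated. Since $\iota_{k+1}=-\iota_k$, Lemma 3.2 gives the remaining conditions.

(ii) Here $y_\pm=0$, so each switch in (7) has value $0$ or $\pm5\tilde\sigma_k$. Therefore $\sigma_k=-(1+5i)y^{(3)}$ for an integer $i$. If $\sigma_k$ were $0$, then (6) would give $y^{(3)}=\frac14\nu(\eta\sigma_{k-1})^3\ne0$, a contradiction.

Under the additional hypothesis, the same argument gives $\sigma_{k+1}\ne0$. The two switches have $Y=0$ at steps $k$ and $k+1$, so they are dominated at both steps. By (5), $\sigma_{k+1}=\tilde\sigma_{k+1}$. Hence step $k+2$ is clean. □

**3.3. Proof of Theorem 3.1.**

*The program.* There is a counter machine that halts exactly when its first counter initially contains a member of $H$, the other counters being empty [15]. Represent a configuration by the vector $c$ consisting of the instruction number and $\alpha$ times the counters. For $\alpha=1/l$, the initial configuration on input $l$ is $c^o=(1,1,0,\dots,0)$.

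One step of the machine is a piecewise affine map $\Phi_\alpha$. We let it fix halting configurations and all vectors whose first coordinate is not an instruction number. Let $\chi(c)=1$ if the first coordinate of $c$ is the halting instruction, and $\chi(c)=0$ otherwise. We update $\xi=(c,t,t',f)$ by

$$\xi^+=\begin{cases}(\Phi_\alpha(c),\ t-1,\ t',\ f)&\text{if }t>0,\\ (c^o,\ t'+1,\ t'+1,\ \chi(c))&\text{if }t\le0.\end{cases}$$

From any real initial value, this rule restarts the machine infinitely often, with running times tending to infinity. So $f$ is eventually $1$ if $l\in H$, and eventually $0$ if $l\notin H$.

The full state is $x=(m,j,\tau,\xi)$, and we call $j$ the *phase*. The dimension $D$ is now fixed, so Proposition A.1 gives $\eta$. Take $J,\beta,r^*$ and $m_i$ from Lemma 3.1, and complete the program by

$$j^+=\begin{cases}j+1&\text{if }j\in\{0,1,\dots,J+6\},\\0&\text{otherwise,}\end{cases}\qquad \tau^+=\begin{cases}(1-s(f))\mu&\text{if }j=5,\\ \tau&\text{otherwise,}\end{cases}$$

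$$m^+=\begin{cases}m_i(\tau)&\text{if }j=5+i,\ i\in\{1,\dots,J\},\\0&\text{otherwise.}\end{cases}$$

Let $M(\alpha)$ and $b(\alpha)$ be given by Section 3.2. They are polynomials in $\alpha$. Their coefficients are obtained by rational operations from $z^o$, $\Pi_C(z^o)$ and the coefficients of the $m_i$. This proves the last assertion of the theorem. By Proposition 2.1(ii), the errors of every Newton sequence decrease to $0$.

*Reaching a clean step.* Call a step *initial* if it is clean and its active bank holds a state with $j=3$ and $m=0$.

Suppose that step $k$ is regular, $\sigma_k\ne0$, and the active bank is void or holds a state with $j=0$ and $m=0$. We claim that an initial step follows. Until phase $3$ is reached, every active bank is void or has $m=0$, so $C_\pm$ receive input $0$. By Lemma 3.3(ii), $\sigma$ does not vanish during this time, and the steps from $k+3$ on are clean. At clean steps $r>0$, so the program advances. Phase $3$ is therefore reached, and not before step $k+3$. This proves the claim.

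In a nonterminating sequence the claim applies at arbitrarily late steps, by Lemma 3.2. Indeed, either $r_k<0$ infinitely often, which produces void banks, or the program eventually runs without interruption, and then it returns to $j=0$, $m=0$. If $e_0\in U$ is small, the claim applies at step $1$, by Lemmas 3.2(iv) and 3.3(ii).

The sensor of Stage 1 gives

$$|\sigma_k|\le\text{const}\cdot\|e_{k+1}\|. \tag{10}$$

So in both situations there is an initial step from which on $|\sigma_k|<r^*$.

*One period.* Let $\rho$ be the value of $r$ at such an initial step. At phases $4,\dots,7$ we have $h=0$. By Lemma 3.3(i), these steps are clean, and $r=G_0^4(\rho)$ at phase $7$. By (8), the active bank at phase $5$ holds $\mu=\nu(\rho)$. There are two cases.

- If $s(f)=1$ at phase $5$, then $\tau$ is set to $0$. Hence $h=0$ at phases $8,\dots,J+7$.
- If $s(f)=0$ at phase $5$, then $\tau$ is set to $\nu(\rho)$. The values of $h$ and $r$ at phase $7+i$ are then $h_i$ and $\rho_i$ of (4). By Lemma 3.1, $\delta(h_i)>0$.

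In both cases Lemma 3.3(i) shows, step by step, that all these steps are clean. Phases $0,1,2,3$ follow with $h=0$. Thus we reach another initial step after $J+8$ steps. In the second case, the new value of $r$ is $G_0^4(\rho_J)\ge\rho^\beta$.

By induction, all later steps are clean. In particular the sequence does not terminate, which proves (iii). The program now runs forever, so $f$ is eventually constant.

*The order.* If $l\in H$, the contents of $C_\pm$ are eventually $0$. The only defects then come from the sensors. Hence $d_k=O(\|e_k\|^2)$, and (3) gives (i).

If $l\notin H$, then for some $k_0$ the initial steps $k_i=k_0+i(J+8)$ satisfy

$$\ln(1/r_{k_i})\le\beta^i\ln(1/r_{k_0}).$$

We have $\beta<\theta^{J+8}$, and the errors decrease. Together with (10), this gives $\ln(1/\|e_k\|)=O(\theta^k)$, which proves (ii). □

**3.4. The converse theorem and undecidability.**

**Theorem 3.2.** *Let $C$ be a nonempty closed convex semialgebraic set, and let $0<\gamma\le1$. The following are equivalent.*

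(i) *$\Pi_C$ is $\gamma$-order semismooth.*

(ii) *For every problem over $C$, every Newton sequence converging to $\bar z$ has Q-order at least $1+\gamma$.*

(iii) *For every problem over $C$, almost every point of some neighbourhood of $\bar z$ starts a Newton sequence that converges to $\bar z$ with R-order at least $1+\gamma$.*

*Proof.* Proposition 2.1(i) shows that (i) implies (ii) and (iii).

Suppose that (i) fails. By Proposition 2.2, hypothesis (A) holds for some $\theta$ with $1<\theta<1+\gamma$. Apply Theorem 3.1 with $H=\emptyset$ and $l=1$. Every Newton sequence with small $e_0\in U$ converges with R-order at most $\theta$. These starting points form a set of positive measure in every neighbourhood of $\bar z$. Hence (ii) and (iii) both fail. □

With $\gamma=1$, strong semismoothness is thus necessary and sufficient for quadratic convergence on all problems over $C$. The last theorem concerns individual problems.

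**Theorem 3.3.** *Let $C$ be either a power cone $K^{(p,q)}$ with $p\ne\frac12$, or a closed convex semialgebraic set defined over $\mathbb Q$ whose projection is not strongly semismooth. Then there are a fixed set $X$ of the form* (2) *and a number $\theta<2$ with the following property. No algorithm, given $M$ and $b$ with $\|M-I\|\le\frac15$, can distinguish the following two cases, even under the promise that one of them holds.*

(i) *Every Newton sequence converges Q-quadratically.*

(ii) *Every nonterminating Newton sequence has R-order at most $\theta$, and no sequence terminates whose initial error is small and lies in a certain nonempty open cone.*

*The data are rational for power cones, and real algebraic otherwise.*

*Proof.* For a power cone, hypothesis (B) holds for some $\theta<2$. In the semialgebraic case, Proposition 2.2 gives (A) for some $\theta<2$. Apply Theorem 3.1 to a set $H$ that is recursively enumerable but not recursive. The polynomials $M(\alpha)$ and $b(\alpha)$ are fixed, so the map $l\mapsto(M(1/l),b(1/l))$ is computable. An algorithm distinguishing (i) from (ii) would therefore decide membership in $H$. □

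## 4. Conclusion

For a semialgebraic convex set, every failure of $\gamma$-order semismoothness of the projection, with $\gamma\le1$, lowers the order of Newton's method below $1+\gamma$ on some problem over that set. This is so however thin the region of failure may be. For power cones with $p\ne\frac12$, the loss of quadratic convergence anticipated in [11] does occur for the semismooth Newton method, and no algorithm can tell on which problems.

These are worst-case results. For almost every $b$, a semialgebraic normal map is smooth near its zero, and convergence is quadratic; compare [8]. Our construction uses auxiliary cones and a nonsymmetric matrix. We have not proved the theorems for convex quadratic programs, or for smoothing Newton methods.

## Appendix A.

A *rescaling* is a positive diagonal matrix $\Delta$ that is scalar on each block and is the identity on $C_\pm$. All other blocks are cones, so $\Pi_X(\Delta z)=\Delta\Pi_X(z)$, and the admissible matrices $V$ at $z$ and at $\Delta z$ are the same. Hence $z_k\mapsto\Delta z_k$ maps the Newton sequences for $(N,b)$ onto those for $(\Delta N\Delta^{-1},\Delta b)$.

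**Proposition A.1.** *Given $n$, $u$, $D$ and $\varepsilon$, there is a rational $\eta$ with $0<\eta\le1/(2\sqrt n)$ and the following property. For every program on $\mathbb R^D$, there are rational constants $\Lambda$, a rational $\eta'\in(0,1]$ and a rational rescaling $\Delta$ such that, for all $\alpha\in[0,1]$:*

(i) *At every step with $|Z_k|\le|\sigma_k|$, all $\sigma$-switches are dominated. If moreover $\sigma_k=0$, then $C_\pm$ have input $0$.*

(ii) $\|\Delta N\Delta^{-1}\|\le\varepsilon$.

*Proof.* For $\eta=\eta'=0$, the connections contain no cycle. Each input then depends only on earlier outputs in the following order:

1. $C_\pm$ and the sensor of Stage 1;
2. the switches in (7);
3. the switches defining $P^\pm$ and the write signals;
4. the sensors of Stage 2;
5. the multipliers with their switches, in the order of multiplication.

In the last group we put first the validity blocks and the multipliers that feed $C_\pm$.

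*The constants $\Lambda$.* Switches and multipliers have zero defect and $\|V\|\le1$. Also $|P^\pm|\le3|\sigma|$. Assume for the moment that all write signals are bounded by $2|\sigma|$. Then the product formed by a multiplier is bounded by a constant times $|\sigma|$, whatever the contents may be. This constant depends only on the values of $\Lambda$ for earlier blocks. Proceeding in order, choose each $\Lambda$ to be an integer larger than that constant.

Now drop the assumption, and let $W$ be the largest absolute value of a write signal. If $|Z|\le|\sigma|$, every $Y$ in (9) satisfies $|Y|\le c(|\sigma|+W)$, with $c$ independent of $\alpha$, $\eta$ and $\eta'$. Therefore

$$W\le|\sigma|+\eta'c\,(|\sigma|+W).$$

For $\eta'c\le\frac14$, this gives $W\le2|\sigma|$ and $|\eta'Y|\le\frac34|\sigma|$. So the assumption holds, all $\sigma$-switches are dominated, and the inputs of $C_\pm$ are bounded by a multiple of $|\sigma|$. This proves (i).

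*The norm of $N$.* Let the *core* consist of the following blocks:

- the blocks of Stage 1;
- the switches defining $P^\pm$, $A_i$ and $A_i'$;
- the validity blocks and the multipliers feeding $C_\pm$, with their switches.

When $\eta'=0$, no output from outside the core enters it. Its internal connections depend only on $n$, $u$, $D$ and $\eta$.

Give the $i$-th block of the core the scale factor $\vartheta^i$, except that $C_\pm$ have the factor $1$. For $\eta=0$ there are no cycles, so a small rational $\vartheta$ makes the core's submatrix of $\Delta N\Delta^{-1}$ smaller than $\varepsilon/4$ in norm. Now fix a rational $\eta\in(0,1/(2\sqrt n)]$ so small that this norm stays below $\varepsilon/2$. This choice is the same for all programs on $\mathbb R^D$.

For a given program and $\eta'=0$, the remaining blocks have no cycles among them and do not feed the core. Giving them successive powers of a sufficiently small rational number as scale factors makes $\|\Delta N\Delta^{-1}\|<3\varepsilon/4$. Finally, the coefficients that depend on $\alpha$ are bounded on $[0,1]$ and are all multiplied by $\eta'$. A sufficiently small rational $\eta'>0$ therefore gives both (i) and (ii). □
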